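# A geometric ergodicity theorem for MCMC on decision trees: disproof and repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krasznahorkay [6] studied a Metropolis–Hastings chain on the set of all finite binary trees. Its target is proportional to $\exp\{-R(T)-\alpha\ell(T)\}$, where the risk $R$ takes values in $[0,1]$ and $\ell(T)$ is the number of leaves. The main theorem of [6] asserts that the chain is geometrically ergodic for every $\alpha>\ln 4$. We show that this is false for every such $\alpha$ and every $R$. We then change the proposal probabilities, keeping the target and the two kinds of move. The modified chain is geometrically ergodic on the whole range $\alpha>\ln 4$, and the proof is a short drift computation.

*Key Words and Phrases:* Decision trees, Metropolis–Hastings algorithm, geometric ergodicity, drift condition

## 1. Introduction

A decision tree predicts a target variable by cutting the space of predictors into cells. A good tree has small risk $R(T)\in[0,1]$ and a small number $\ell(T)$ of leaves. One can search for such trees by sampling from

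$$\pi_\alpha(T)=\frac{w(T)}{Z},\qquad w(T)=e^{-R(T)-\alpha\ell(T)},\qquad Z=\sum_T w(T). \tag{1}$$

The chain of [6] proposes to split one of the leaves or to undo the last split, each of these $\ell(T)+1$ moves being equally likely. Theorem 5.1 of [6] states that, for all $\alpha>\ln4$, this chain is geometrically ergodic with stationary distribution $\pi_\alpha$.

Our aim was a simpler proof of that theorem. **No proof can be given, because the statement is false.** A tree with $\ell$ leaves shrinks with probability at most $1/(\ell+1)$, which is too small for any geometric rate. We prove this, and then obtain the intended conclusion, for every $R$ and every $\alpha>\ln 4$, for a chain with different proposal probabilities. We know of no earlier correction of the theorem.

Section 2 contains a counting lemma for trees. Section 3 describes the original and the modified chain, and Section 4 gives a criterion for geometric ergodicity and a criterion for its failure. The main theorems are proved in Section 5 and extended to random cut points in Section 6.

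## 2. Decision trees

Binary trees are finite, rooted and ordered, and every inner node has two children. The tree with one leaf is denoted by $o$. The tree with two leaves is called *elementary*. We write $S\prec T$ if $T$ arises from $S$ by adding an elementary tree, that is, by splitting one leaf.

Until Section 6 the risk depends on the binary tree alone, as in [6, Section 5]. The only property of it that we use is $0\le R\le1$, which is part of [6, Definition 2.2]. The number of trees with $\ell$ leaves is the Catalan number $\frac1\ell\binom{2\ell-2}{\ell-1}$, which has order $4^\ell\ell^{-3/2}$. Hence $Z<\infty$ for $\alpha>\ln4$.

**Definition 2.1.** A *pruning rule* is a family of numbers $p(T,S)\ge0$, indexed by the pairs $S\prec T$, such that

$$\sum_{S:\,S\prec T}p(T,S)=1\quad\text{for all }T\ne o,\qquad\qquad \sum_{T:\,S\prec T}p(T,S)\le4\quad\text{for all }S.$$

It is *deterministic* if its values are $0$ and $1$.

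The explicit rule in the next lemma is the time reversal of a known way of growing uniformly random trees. That growth process is due to Luczak and Winkler [8] and was made explicit by Caraceni and Stauffer [2]. A best-of-three description of it appears in [1, Remark 2.5]. We include the verification. The lemma is needed only for the modified chain.

**Lemma 2.1.** *There is an explicit pruning rule. There is also a deterministic one.*

**Proof.** We prune a tree $T\neq o$ at random. If $T$ is elementary, we replace it by a leaf. Otherwise its left and right branches have $i$ and $j$ leaves, with $i+j\ge3$. We pick three distinct leaves uniformly, enter the branch containing at least two of them, and repeat the procedure in that branch. The left branch is entered with probability

$$g(i,j)=\frac{i(i-1)(i+3j-2)}{(i+j)(i+j-1)(i+j-2)},$$

and the right one with probability $g(j,i)$. Let $p(T,S)$ be the probability that the result is $S$. Then $\sum_Sp(T,S)=1$.

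We claim that if $S$ has $\ell$ leaves, then

$$\sum_Tp(T,S)=s_\ell:=\frac{2(2\ell-1)}{\ell+1}<4.$$

This is clear for $\ell=1$. Suppose that the branches of $S$ have $i$ and $j$ leaves, with $i+j=\ell$. The new elementary tree lies in one of the two branches, so by induction the sum equals

$$g(i+1,j)s_i+g(j+1,i)s_j=2\,\frac{i(2i-1)(i+3j-1)+j(2j-1)(j+3i-1)}{(\ell+1)\ell(\ell-1)}.$$

The first product in the numerator is $2(i^3+3i^2j)-3(i^2+ij)+i$. Adding the symmetric expression gives $2\ell^3-3\ell^2+\ell=\ell(\ell-1)(2\ell-1)$, which proves the claim.

Now let $F$ be a set of trees with $\ell+1$ leaves, and let $N(F)=\{S: S\prec T\text{ for some }T\in F\}$. Then

$$|F|=\sum_{T\in F}\sum_{S\prec T}p(T,S)\le4|N(F)|.$$

Apply Hall's marriage theorem with four copies of each tree with $\ell$ leaves. Doing so for every $\ell$, we get a map $T\mapsto T^-\prec T$ under which every tree has at most four preimages. Putting $p(T,T^-)=1$ gives a deterministic rule. ∎

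## 3. The Metropolis–Hastings algorithm

Given a target $\mu$ and a proposal kernel $q$, the algorithm accepts a proposed move from $x$ to $y$ with probability

$$\min\left\{1,\frac{\mu(y)q(x|y)}{\mu(x)q(y|x)}\right\}. \tag{2}$$

Chipman, George and McCulloch [4] applied it to decision trees. For Bayesian samplers of this type, the dependence of the mixing time on the sample size is studied in [5] and [11].

**The original chain.** The proposal of [6] is

$$q(T'|T)=\frac1{\ell(T)+1} \tag{3}$$

if $T\prec T'$, or if $T'$ is obtained by deleting the last added elementary tree. At $o$ we let a proposed deletion do nothing. A tree does not record which addition came last, so there are two ways to read this definition.

**(A)** The chain remembers the order of the additions, and (2) is evaluated with $\pi_\alpha$ and (3). The quotient for an addition is then

$$e^{R(T)-R(T')}\,e^{-\alpha}\,\frac{\ell(T)+1}{\ell(T)+2}.$$

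In the formula printed in [6] the first and third factors are inverted. With either formula, every addition is accepted with probability at least $\kappa:=e^{-\alpha-1}/2$. This is the reading used in the proof in [6].

**(B)** A fixed convention specifies which elementary tree of $T$ counts as the last one. Then (2) rejects every addition that the next deletion would not undo. This chain is irreducible and aperiodic, and $\pi_\alpha$ is stationary.

Our disproof covers both readings.

**The modified chain.** Fix a pruning rule $p$. From the current tree $T$, make one step as follows.

1. With probability $1/5$, propose to delete the last added elementary tree (if $T\ne o$).
2. For each $T'$ with $T\prec T'$, propose $T'$ with probability $p(T',T)/5$.
3. With the remaining probability, stay at $T$.

A proposed tree $T'$ is accepted with probability $\min\{1,w(T')/w(T)\}$. The probabilities in steps 1 and 2 add up to at most $1$ by Definition 2.1.

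Formally, a state is a *history* $x=(T_1,\dots,T_\ell)$, where $o=T_1\prec\dots\prec T_\ell$ and

$$p(x):=\prod_{k=2}^{\ell}p(T_k,T_{k-1})>0.$$

The current tree is $T_\ell$. We put $\ell(x)=\ell$ and $w(x)=w(T_\ell)$, and we denote the history $(o)$ by $o$ as well. An addition appends a tree to $x$. A deletion removes the last entry, and we call the result $x^-$.

The number $p(x)$ is the probability that repeated pruning of $T_\ell$ runs through $x$ backwards. So these numbers sum to $1$ over the histories ending in a given tree. Therefore

$$\mu_\alpha(x):=p(x)w(x)/Z$$

is a probability distribution under which the current tree has law $\pi_\alpha$.

If $p$ is deterministic, each tree has exactly one history. The modified chain is then a Markov chain on the binary trees themselves, and $\mu_\alpha=\pi_\alpha$. It is the algorithm of reading (B) for the convention $T\mapsto T^-$, with one change of proposal: moves that are certain to be rejected are dropped, and the others get probability $1/5$ in place of $1/(\ell(T)+1)$.

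## 4. General state space Markov chains

Let $P$ be a transition kernel on a space $E$ with a countably generated $\sigma$-algebra containing the singletons. Put $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. We use the same notion of geometric ergodicity as [6, Definition 4.1].

**Definition 4.1.** A chain with stationary distribution $\mu$ is *geometrically ergodic* if there are $r\in(0,1)$ and a $\mu$-integrable function $M:E\to[0,\infty)$ such that

$$\|P^n(x,\cdot)-\mu\|\le M(x)r^n\qquad(x\in E,\ n\ge1). \tag{4}$$

**Theorem 4.1** (Meyn and Tweedie [9, Theorems 15.0.1 and 14.3.7]). *Suppose that a point $o$ can be reached with positive probability from every state, and that $P(o,\{o\})>0$. Suppose also that a measurable function $V:E\to[1,\infty)$ satisfies*

$$PV-V\le-\beta V+bI_{\{o\}} \tag{5}$$

*for some $\beta>0$ and $b<\infty$. Then the chain has a unique stationary distribution and is geometrically ergodic, with $M$ a constant multiple of $V$.*

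This is a special case of the standard drift criterion. The assumptions on $o$ make the chain $\delta_o$-irreducible and aperiodic, and they make $\{o\}$ a small set.

For the negative result we use a variant of the familiar bottleneck argument (compare [7] and [10]).

**Lemma 4.1.** *Let $\mu$ be a stationary distribution. Suppose that measurable sets $A_L$, $L=1,2,\dots$, satisfy*

$$0<\mu(A_L)\to0\qquad\text{and}\qquad P(x,E\setminus A_L)\le\frac1{L+1}\quad\text{for all }x\in A_L.$$

*Then the chain is not geometrically ergodic.*

**Proof.** Suppose that (4) holds, and put $a=\mu(A_L)$. For $x\in A_L$ we have $P^n(x,A_L)\ge(L/(L+1))^n\ge e^{-n/L}$. Integrating (4) over $A_L$ gives

$$a\,(e^{-n/L}-a)\le r^n\int M\,d\mu.$$

For large $L$, take $n=\lfloor L\ln(1/(2a))\rfloor\ge1$. The left side is then at least $a^2$, while

$$r^n\le r^{-1}(2a)^{L\ln(1/r)}\le r^{-1}(2a)^3.$$

Thus $1\le 8a\,r^{-1}\int M\,d\mu$ for all large $L$. This is impossible, since $a\to0$. ∎

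## 5. Risk function with penalty

**Theorem 5.1.** *Let $\alpha>\ln4$, and let $R$ be any function from the set of all binary trees to $[0,1]$.*

*(i) No Markov chain that uses the proposal (3) is geometrically ergodic with a stationary distribution under which the current tree has law $\pi_\alpha$. This holds for any acceptance rule, with or without memory.*

*(ii) Under reading (A), the chain has no stationary distribution at all.*

*In particular, Theorem 5.1 of [6] is false.*

**Proof.** (i) Let $A_L$ be the set of states whose tree has at least $L$ leaves. Its stationary probability is positive and tends to $0$. The chain can leave $A_L$ only by a deletion, and in $A_L$ a deletion is proposed with probability at most $1/(L+1)$. So Lemma 4.1 applies.

(ii) Suppose that a stationary distribution exists, and let $m_L$ be the probability that it gives to trees with $L$ leaves. In equilibrium, steps from $L$ to $L+1$ leaves are as likely as steps from $L+1$ to $L$. Hence

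$$m_L\,\frac{\kappa L}{L+1}\le\frac{m_{L+1}}{L+2},$$

and so $m_{L+1}\ge\kappa Lm_L$. Some $m_L$ is positive, so $m_L\to\infty$, a contradiction. ∎

**Remark 5.1.** The proof in [6] fails at the claim that the second term of its expression (4) tends to zero. In the notation of that paper, the two new leaves get the value $1$, and $f(T,s)\le1$ for every leaf $s$. So that term equals

$$\frac1{\ell(T)+1}\sum_s h(T,T\cup_se)\,\bigl(2-f(T,s)\bigr)\ \ge\ \frac{\kappa\,\ell(T)}{\ell(T)+1}.$$

**Remark 5.2.** It does not help to allow the deletion of any elementary subtree, with all available moves equally likely. Let $A_L$ consist of the trees whose leftmost leaf has depth at least $L$. Such a tree has at least $L+1$ leaves, and at most one move takes it out of $A_L$. So Lemma 4.1 applies again.

We now prove the corrected theorem.

**Theorem 5.2.** *Let $\alpha>\ln4$, let $R$ be any function from the binary trees to $[0,1]$, and let $p$ be any pruning rule. Then the modified chain is geometrically ergodic with stationary distribution $\mu_\alpha$. In particular, the law of the current tree converges to $\pi_\alpha$ exponentially fast from every initial state. If $p$ is deterministic, the chain is a geometrically ergodic Markov chain on the set of all binary trees, with stationary distribution $\pi_\alpha$.*

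The drift function below is a weighted sum of reciprocal conductances along the path to $o$. This is a classical device for birth and death chains (see, for example, [3]).

**Proof.** For a state $y\ne o$, put $c(y)=\min\{w(y),w(y^-)\}$. If $x=y^-$, and the current trees of $x$ and $y$ are $T$ and $T'$, then

$$P(x,y)=\frac{p(T',T)\,c(y)}{5w(x)},\qquad P(y,x)=\frac{c(y)}{5w(y)}. \tag{6}$$

Both $\mu_\alpha(x)P(x,y)$ and $\mu_\alpha(y)P(y,x)$ equal $p(y)c(y)/(5Z)$, so $\mu_\alpha$ is stationary. Repeated deletion leads from every state to $o$, and $P(o,o)\ge1/5$. It remains to check (5).

Since $\alpha>\ln4$, we can choose $\rho$ with $e^{-\alpha}<\rho<1/4$. Put $z=\rho e^\alpha>1$, and define

$$V(o)=1,\qquad V(y)=V(y^-)+\frac{\rho^{\ell(y)}}{c(y)}. \tag{7}$$

As $c(y)\ge e^{-1-\alpha\ell(y)}$, the increment in (7) is at most $e\,z^{\ell(y)}$. Summing the geometric series gives

$$1\le V(x)\le Kz^{\ell(x)},\qquad K=\frac{ez}{z-1}. \tag{8}$$

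Let $x\neq o$ have current tree $T$ with $\ell$ leaves. The factors $c$ in (6) and (7) cancel, and $w(x)\le e^{-\alpha\ell}$. Therefore

$$PV(x)-V(x)=\frac{\rho^{\ell+1}\sum_{T'}p(T',T)-\rho^\ell}{5w(x)}\le-\frac{1-4\rho}5\,z^\ell\le-\frac{1-4\rho}{5K}\,V(x). \tag{9}$$

Finally, $PV(o)\le Kz^2$ by (8). So (5) holds with $\beta=(1-4\rho)/(5K)<1$ and $b=Kz^2$, and Theorem 4.1 completes the proof. ∎

## 6. Continuous predictor variables

Now let each inner node carry a label $(j,t)\in\{1,\dots,d\}\times\mathbb R$, meaning that the $j$th predictor is cut at $t$. In [6, Section 6] the moves are chosen as in (3), and a new node gets its label from the distribution

$$\nu(j,dt)=\frac1d\,\lambda_j(t)\,dt,$$

where $\lambda_j$ is the density of the $j$th predictor. Let $R$ be a measurable function of the labelled tree with values in $[0,1]$. We take $\pi_\alpha$ to have density proportional to $w$ with respect to counting measure on the binary trees and independent $\nu$-distributed labels. In the modified chain, $p$ ignores the labels, and each new label is drawn from $\nu$.

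**Theorem 6.1.** *Let $\alpha>\ln4$, and let $R$ and $\pi_\alpha$ be as above. Both assertions of Theorem 5.1 hold for the labelled chain of [6], so Theorem 6.1 of [6] is also false. For every pruning rule, the labelled modified chain is geometrically ergodic, and in equilibrium its current tree has law $\pi_\alpha$.*

**Proof.** The proof of Theorem 5.1 involves only the number of leaves, so it applies unchanged. It needs only that the target gives positive mass to arbitrarily large trees, so it does not depend on our choice of reference measure.

For the modified chain, a state is a history together with the labels of its current tree. Let $\mu_\alpha$ have density $p(x)w(x)/Z$ with respect to counting measure on histories and independent $\nu$-distributed labels. The first formula in (6) is now a density with respect to $\nu$ in the new label. The equilibrium flows from $y^-$ to $y$ and from $y$ to $y^-$ both have density $p(y)c(y)/(5Z)$, so $\mu_\alpha$ is stationary.

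Define $V$ by (7). Then (8) still holds. In (9), each addition term is now integrated over the new label. The integrand is constant, because $c(y)$ cancels, so (9) holds too. The state $o$ has no labels and is still a single point. Hence Theorem 4.1 applies as before. ∎

## 7. Discussion

The chain of [6] fails to be geometrically ergodic because deletions become rare in large trees. A pruning rule keeps the probability of proposing a deletion constant and gives the additions at most four times as much weight in total. The condition $\alpha>\ln4$ then enters the drift computation only through the choice $e^{-\alpha}<\rho<1/4$.

The range of $\alpha$ in Theorem 5.2 cannot be enlarged. For $\alpha<\ln4$ we have $Z=\infty$. For $\alpha=\ln4$ we have $Z<\infty$, but $\pi_\alpha(\ell>m)$ has order $m^{-1/2}$. A chain that starts at $T$ and gains at most one leaf per step is, after $n$ steps, at distance at least $\pi_\alpha(\ell>\ell(T)+n)$ from the target. It therefore cannot converge exponentially fast.

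The explicit pruning rule is easy to compute, since $p(T',T)$ is a product of values of $g$ along one path, but its chain must store the order of the additions. The deterministic rule needs no memory, but it comes from Hall's theorem and we have not given an efficient way to evaluate it. An explicit deterministic rule would be of interest.

## References

[1] Caraceni, A., Curien, N., Stephenson, R.: Where do (random) trees grow leaves? *J. Éc. polytech. Math.*, Vol. 13, (2026), 1151–1184. arXiv:2401.07891.

[2] Caraceni, A., Stauffer, A.: Polynomial mixing time of edge flips on quadrangulations. *Probab. Theory Related Fields*, Vol. 176, (2020), 35–76.

[3] Chen, M.-F.: *Eigenvalues, Inequalities, and Ergodic Theory.* Springer, 2005.

[4] Chipman, H.A., George, E.I., McCulloch, R.E.: Bayesian CART model search. *JASA*, Vol. 93, (1998), 935–960.

[5] Kim, J., Ročková, V.: On mixing rates for Bayesian CART. *Electron. J. Statist.*, (2025). arXiv:2306.00126.

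[6] Krasznahorkay, I.: Construction of decision trees using the MCMC algorithm. *6th International Conference on Applied Informatics*, Eger, 2004.

[7] Lawler, G.F., Sokal, A.D.: Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.*, Vol. 309, (1988), 557–580.

[8] Luczak, M.J., Winkler, P.: Building uniformly random subtrees. *Random Structures Algorithms*, Vol. 24, (2004), 420–443.

[9] Meyn, S.P., Tweedie, R.L.: *Markov Chains and Stochastic Stability.* Springer, 1993.

[10] Roberts, G.O., Tweedie, R.L.: Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, Vol. 83, (1996), 95–110.

[11] Ronen, O., Saarinen, T., Tan, Y.S., Duncan, J., Yu, B.: A mixing time lower bound for a simplified version of BART. arXiv:2210.09352, 2022.
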